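\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}[1]{\mathbb{I}[#1]}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tU}{\tilde{U}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\Err}{\mathrm{Err}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Noise-Adaptive Conformal Classification from Unpaired Clean Labels:\\
Finite-Sample Coverage and Minimax Rates under Smoothness}
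\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction sets can be corrected for class-conditional label noise when the transition matrix is known. In practice, this matrix may have to be estimated by comparing $n$ noisy labels with $m\le n$ clean labels that belong to different, typically easier, observations. This paper determines the cost of that step under an unknown covariate shift. We give a method with finite-sample marginal coverage whenever the class probabilities or the density ratio have known smoothness on prespecified regions. The feature distribution is arbitrary. Under overlap and non-degeneracy conditions, for a fixed number of classes and nominal coverage above $3/4$, we then find the minimax error of the coverage conditional on the calibration data. For smoothness at most one, the rate is sharp up to constants in every metric space, and apart from a term $m^{-1/2}$ it depends on the sample sizes only through the product $mn$. For higher smoothness on a cube, unlabeled features also matter, and the rate is sharp up to a logarithmic factor. Without smoothness, uniformly consistent calibration is impossible on an infinite feature space.
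\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A conformal classifier turns the scores of a fitted model into prediction sets by choosing a threshold on held-out data \citep{vovk2005}. If the held-out labels are noisy, the usual threshold is calibrated for the wrong label. \citet{bortolotti2025} show how to repair it when the noise is described by a known transition matrix $T$. Their sets cover the clean label with probability at least $1-\alpha$ and, under regularity conditions, at most $1-\alpha+\mathcal O(n^{-1/2})$.

In both of their real-data analyses, however, $T$ is unknown. They estimate it with the help of a small clean sample that has two difficult features. It is \emph{unpaired}, so no observation is seen with both a clean and a noisy label. It is also subject to an \emph{unknown covariate shift}, because reliable labels tend to be collected where they are easy to obtain. Their rationale is that $T$ has finitely many entries, whereas weighted conformal prediction \citep{tibshirani2019} would need an entire unknown density ratio. They give no guarantee for this procedure, and they list uncertainty in $T$ among their open problems. It is therefore natural to ask whether such data allow valid and tight calibration at all, and how many labels of each kind are needed.

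\subsection{Main Contributions and Related Work}

Suppose there are $m$ clean labels and $N$ feature vectors from the target population, of which $n$ have noisy labels, with $m\le n\le N$. On some prespecified regions, let the class probabilities have known smoothness $\beta$ and the log density ratio known smoothness $\gamma$. An exponent equal to zero imposes nothing. Write
\begin{equation}\label{eq:sigma}
\sigma:=\beta+\gamma>0,\qquad \nu:=\min\{\beta,1\}+\min\{\gamma,1\}.
\end{equation}

Our first contribution is a method with finite-sample marginal coverage under these smoothness conditions alone. Our main contribution is to determine how close the coverage, conditional on the calibration data, can be brought to $1-\alpha$. For this we fix the number of classes, take $\alpha<1/4$, and add overlap and non-degeneracy conditions (Assumption~\ref{as:inform}). If $\beta,\gamma\le1$, the minimax error in a metric space with packing numbers $\cN(\varepsilon)$ is
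\begin{equation}\label{eq:rateM}
r_{\mathrm M}:=\frac1{\sqrt m}+\min\Big\{1,\ \inf_{0<\varepsilon\le1}\Big[\varepsilon^{\sigma}+\sqrt{\frac{\cN(\varepsilon)}{mn}}\Big]\Big\},
\end{equation}
up to constants that do not depend on the space. If $\max\{\beta,\gamma\}>1$, the minimax error on $[0,1]^d$ is
\begin{equation}\label{eq:rateH}
r_{\mathrm H}:=\frac1{\sqrt m}+\Big[(mn)^{\nu}\min\{N,N_*\}^{\sigma-\nu}\Big]^{-\frac1{2\nu+d}},
\qquad N_*:=(mn)^{\frac d{2\sigma+d}},
\end{equation}
up to constants if $N\ge N_*$ and up to a power of $\log N$ otherwise. Our method attains both rates with no logarithmic loss.

These results qualify the rationale above. Although $T$ is finite-dimensional, learning it from unpaired labels is a nonparametric problem. However, the nonparametric cost can be paid with noisy labels: on the cube, the rate $m^{-1/2}$ is attainable exactly when $n\gtrsim m^{d/(2\sigma)}$.

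Earlier noise-adaptive methods mostly treat the noise as known \citep{clarkson2024,penso2025,bortolotti2025}, while \citet{einbinder2024} give conditions under which ignoring it is conservative. \citet{sesia2025} allow for a confidence region for the noise model, which they construct using clean data from the target population. Estimators of $T$ based on noisy data alone typically rely on anchor points \citep{patrini2017}. The finite-sample bounds of \citet{dejuan2026} have a bias term that is small when nearly pure regions exist, and we do not need such regions. Minimax calibration with clean labels and a known shift is studied by \citet{isaev2026}.

Our techniques come from semiparametric statistics. Averaging over unusually close pairs goes back to \citet{robins2008}, and our lower bound for~\eqref{eq:rateM} adapts the mixtures of \citet{robins2009}. That a large comparison sample reduces matching bias is known from \citet{abadie2006}. The closest technical works are \citet{dobriban2026} and \citet{aronow2026}, who estimate a constant variance in regression with smoothness $s>1$ and a design density bounded above and away from zero. Both correct close pairs by local polynomials and attain the rate $n^{-2(s+1)/(d+4)}$ for $d>4s$. The second paper proves a lower bound within a factor $e^{-C\sqrt{\log n}}$. Their exponent is that of~\eqref{eq:rateH} at $m=n=N$ and $\beta=\gamma=s$. We borrow their corrected contrast, and Lemma~\ref{lem:interp} is a variant of the cardinal interpolation estimate of \citet{aronow2026}.

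Besides the different problem and the three separate sample sizes, two steps go beyond those works. First, our upper bound needs no density. The features may concentrate near a lower-dimensional set, where local polynomial fits are ill-conditioned, and we show by counting sign patterns of polynomials that enough good contrasts still exist. Second, our lower bound does not construct its priors. It obtains them by convex duality, in the spirit of \citet{polyanskiy2019}, combined with Markov's inequality for polynomials. Because our model allows vanishing densities, this argument loses only a power of $\log N$.

\section{Methods}

\subsection{Problem Statement and Notation}

Let $X$ take values in a measurable space $\cX$ with measurable singletons, and let $Y,\tY\in[K]$ be the clean and noisy labels, with $K\ge2$. Let $\pi(x)$ be the column vector with entries $\pi_k(x)=\PP[Y=k\mid X=x]$. Throughout, $\tY$ is independent of $X$ given $Y$, and $T_{kl}=\PP[\tY=k\mid Y=l]$. The noisy label thus has conditional distribution $T\pi(X)$. We observe three independent i.i.d.\ samples, with $1\le m\le n\le N$:
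\begin{itemize}
\item $m$ pairs $(X,Y)$ with $X\sim Q$;
\item $n$ pairs $(X_i,\tY_i)$ with $X_i\sim P$;
\item $N-n$ unlabeled points $X\sim P$.
\end{itemize}
All of $P,Q,\pi,T$ are unknown. The test point $(X_{\rm test},Y_{\rm test})$ is independent of the data and has $X_{\rm test}\sim P$.

A fixed score $\hat s(x,k)\in[0,1]$, possibly involving independent randomization, defines the sets $\{k:\hat s(x,k)\le\tau\}$. We assume that $F(t):=\PP[\hat s(X_{\rm test},Y_{\rm test})\le t]$ is continuous on $\mathbb R$, which can be arranged by jittering the scores. A calibrated threshold $\htau$ has coverage $F(\htau)$ conditional on the data, and marginal coverage $\E[F(\htau)]$. Its \emph{calibration error} is
\[
\Err(\htau):=\E\,|F(\htau)-(1-\alpha)|.
\]
This bounds the marginal over-coverage. It is also the appropriate quantity for lower bounds, since tossing a coin between $\tau=0$ and $\tau=1$ already gives exact marginal coverage.

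We write $\|\cdot\|$ for the $\ell_1$ norm of a vector and for the induced matrix norm, and $e_k$ for the standard basis vectors. For $\zeta>0$, the H\"older norm $\|f\|_{\zeta}$ is the maximum of the sup norms of the derivatives of order at most $\lceil\zeta\rceil-1$ and of the $(\zeta-\lceil\zeta\rceil+1)$-H\"older seminorms of those of top order. We let $\|f\|_0$ be the sup norm.

\subsection{Assumptions}

Fix disjoint regions $B_1,\dots,B_J\subseteq\cX$, with $J\ge K$, before seeing the data. For example, $B_k$ may be the set on which a pre-trained classifier confidently predicts class $k$. The regions need not cover $\cX$, and no smoothness is assumed outside or across them.

\begin{assumption}[Smoothness]\label{as:smooth}
The exponents $\beta,\gamma\ge0$ are known and $\beta+\gamma>0$. If $\gamma>0$, then on each region of positive $Q$-probability, $Q$ has a positive density $w$ with respect to $P$. One of the following holds on each such region, where the condition on $\pi$ is omitted if $\beta=0$ and the condition on $w$ is omitted if $\gamma=0$.
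\begin{itemize}
\item[(M)] $\beta,\gamma\le1$ and, for a known pseudo-metric $\rho$ on $\cX$ with measurable balls,
\[
\|\pi(x)-\pi(x')\|\le2\rho(x,x')^\beta,\qquad|\log w(x)-\log w(x')|\le\rho(x,x')^\gamma .
\]
\item[(H)] $\cX=[0,1]^d$ and $\max\{\beta,\gamma\}>1$. Up to additive constants, each $\pi_k$ is the restriction of a function $f$ on $\cX$ with $\|f\|_\beta\le L$, and $\log w$ is the restriction of a function $f$ with $\|f\|_\gamma\le L$. The constant $L>0$ is known.
\end{itemize}
\end{assumption}

Under (M), $\cN(\varepsilon)\le\infty$ denotes the largest number of points of $\cX$ whose pairwise distances exceed $\varepsilon$. The next assumption is needed only for tightness.

\begin{assumption}[Overlap and non-degeneracy]\label{as:inform}
For a constant $\Lambda\ge1$, we have $Q\le\Lambda P$ and $\|T^{-1}\|\le\Lambda$. Moreover, there are $K$ regions $B_{j_1},\dots,B_{j_K}$, each of $Q$-probability at least $1/\Lambda$, such that $\|\Pi^{-1}\|\le\Lambda$ for every matrix $\Pi$ whose $k$-th column lies in the closed convex hull of $\pi(B_{j_k})$.
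\end{assumption}

The overlap condition lets the clean sample miss the difficult observations entirely. Weighted conformal prediction needs overlap in the opposite direction. The condition on $\Pi$ holds by diagonal dominance if $\pi_k\ge(1+1/\Lambda)/2$ on $B_{j_k}$ for each $k$.

\subsection{Matched Contrasts}

Choose $N'$ with $n\le N'\le N$. Keep the $n$ noisy observations and $N'-n$ unlabeled ones, shuffle them, and call them the \emph{target points}. A \emph{matching rule} consists of a partition of each region into finitely many \emph{blocks}, a group size $g\ge2$, and an acceptance criterion. Within each block, we take the points in order and form as many disjoint groups as possible, each with one clean point and $g-1$ target points.

The criterion may be randomized, but it sees neither the labels nor which target points are labeled. It either rejects a group or gives its $g$ points weights $a_i$ with $|a_i|\le1$ and $\sum_i|a_i|\le3$. If the clean point of an accepted group has weight $a_*$ and label $Y$, define
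\begin{equation}\label{eq:U}
U:=a_*^2\,e_Y,\qquad \tU:=-a_*\,\frac{N'}{n}\sum_{i}a_i\,e_{\tY_i},
\end{equation}
where the sum is over the labeled target points of the group. The weights will be chosen so that $\tU-TU$ has a small mean. The simplest example is a pair of nearby points with weights $1$ and $-1$.

Fix an integer $h\ge1$, and call $B_j$ \emph{complete} if it has at least $h$ accepted groups. In that case, let $U_j$ and $\tU_j$ be the averages of~\eqref{eq:U} over the first $h$ of them, and put $\xi_j:=\|\tU_j-TU_j\|$. Otherwise put $\xi_j:=0$.

\subsection{Adaptive Prediction Sets from Unpaired Labels}

The last step of the following algorithm is essentially that of \citet{bortolotti2025}, with an estimate in place of $T^{-1}$.

\begin{algo}[Noise-adaptive calibration from unpaired labels]\label{alg}
The inputs are the data, a matching rule with $N'$ and $h$, a conditioning bound $A\ge1$, and a correction $\delta\ge0$.
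\begin{enumerate}
\item Compute $U_j$ and $\tU_j$ for each complete region.
\item Look for $K$ complete regions whose matrices $\mathbf U=(U_j)$ and $\tilde{\mathbf U}=(\tU_j)$ are invertible and satisfy $\|\mathbf U^{-1}\|\le A$ and $\|\hat W\|\le A$, where $\hat W:=\mathbf U\tilde{\mathbf U}^{-1}$. If there are none, or if $\delta>\alpha$, return $\htau=1$.
\item Otherwise use the first such choice, and return
\[
\htau:=\inf\{t\in[0,1]:\hat F_0(t)\ge1-\alpha+\delta\},\qquad
\hat F_0(t):=\frac1n\sum_{i=1}^n\sum_{k=1}^K\hat W_{k\tY_i}\,\I{\hat s(X_i,k)\le t},
\]
with $\inf\emptyset:=1$.
\end{enumerate}
The prediction set is $\hat C(x)=\{k:\hat s(x,k)\le\htau\}$.
\end{algo}

\subsection{Lower Bound on Coverage}

The ideal correction is
\[
\delta^*:=A^2\sum_{j=1}^J\E[\xi_j]+\frac{2AK^2}{\sqrt n}.
\]

\begin{theorem}\label{thm:valid}
For any $P,Q,\pi,T$ and any matching rule, Algorithm~\ref{alg} with $\delta\ge\delta^*$ satisfies $\PP[Y_{\rm test}\in\hat C(X_{\rm test})]\ge1-\alpha$.
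\end{theorem}

The matrix $T$ need not be invertible here, because step~2 checks the conditioning on the data. The next two sections give matching rules for which $\delta^*$ is at most the computable quantity
\begin{equation}\label{eq:delta}
\delta(b):=A^2J\Big(b+6\sqrt{\frac{KN'}{nh}}\Big)+\frac{2AK^2}{\sqrt n},
\end{equation}
where $b$ bounds the bias of one contrast.

\section{Implementation using Close Pairs}\label{sec:M}

Under (M), take $N'=n$ and $g=2$, and choose $\varepsilon\in(0,1]$ with $\cN(\varepsilon)<\infty$. A maximal packing yields a partition of each region into at most $\cN(\varepsilon)$ \emph{cells} of diameter at most $2\varepsilon$. Let the blocks be unions of cells. Accept a pair if its two points lie in the same cell, and give them the weights $1$ and $-1$.

\begin{proposition}\label{prop:M}
Under Assumption~\ref{as:smooth}(M), this rule satisfies $\delta^*\le\delta(b)$ with $b=2(2\varepsilon)^{\sigma}$.
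\end{proposition}

There may be far more cells than observations. Most clean points are then discarded, and $\pi$ is never estimated. Under Assumption~\ref{as:inform}, the number of accepted pairs can still be made of order $\min\{m,mn/\cN(\varepsilon)\}$, which explains the product in~\eqref{eq:rateM}.

\section{Implementation using Polynomial Contrasts}\label{sec:H}

Under (H), let $\phi(y)\in\mathbb R^D$ list the monomials of degree at most $\ell:=\lceil\max\{\beta,\gamma\}\rceil-1\ge1$. Let the blocks be the intersections of the regions with a grid of cubes of side $H$, and choose $\eta\in(0,1]$.

Order the points of a group as $x_1,\dots,x_g$. The clean point goes first if $\gamma=0$, and in a uniformly random position if $\gamma>0$. Let $y_1,\dots,y_g\in[0,1]^d$ be these points after rescaling their cube. Accept the group if the constraints
\begin{equation}\label{eq:lp}
a_1=1,\qquad a_2=-1,\qquad\sum_{i\ge3}|a_i|\le\eta,\qquad\sum_{i=1}^ga_i\,\phi(y_i)=0
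\end{equation}
are feasible, and use the solution of least Euclidean norm. Feasibility is a linear program. It asks that $y_1$ and $y_2$ be close in a norm generated by the other points, so it adapts to the local shape of $P$.

\begin{proposition}\label{prop:H}
Under Assumption~\ref{as:smooth}(H), this rule satisfies $\delta^*\le\delta(b)$ with $b=C_0\,\eta^\nu H^\sigma$, where $C_0$ depends only on $K,d,\beta,\gamma,L$.
\end{proposition}

For uniformly distributed features, a group is accepted with probability of order $\eta^d$. The next result shows that no distribution is substantially worse.

\begin{proposition}\label{prop:accept}
Let $P'$ and $Q'$ be any probability measures on $[0,1]^d$ with $Q'\le\Lambda'P'$, and let $g\ge2+2\Lambda'D$. If $y_1\sim Q'$ and $y_2,\dots,y_g\sim P'$ are independent, then~\eqref{eq:lp} is feasible with probability at least $c\,\eta^d/\Lambda'$, where $c>0$ depends only on $d$ and $\ell$.
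\end{proposition}

\section{Theoretical Upper Bound on Coverage}

Let $r=r_{\mathrm M}$ under (M) and $r=r_{\mathrm H}$ under (H). From now on, $c$ and $C$ denote positive constants that depend only on $\alpha,K,J,\Lambda$ and, under (H), on $d,\beta,\gamma,L$.

\begin{theorem}\label{thm:upper}
Given $m\le n\le N$, the smoothness model and $\Lambda$, the inputs of Algorithm~\ref{alg} can be chosen so that the following hold for every score and every choice of regions.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:smooth}, $\PP[Y_{\rm test}\in\hat C(X_{\rm test})]\ge1-\alpha$.
\item[(ii)] Under Assumptions~\ref{as:smooth} and~\ref{as:inform}, $\Err(\htau)\le Cr$. In particular, the marginal coverage is at most $1-\alpha+Cr$.
\end{itemize}
\end{theorem}

The tuning is specified in the proof. By part (i), an optimistic value of $\Lambda$ may enlarge the sets but cannot invalidate them.

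\section{Minimax Optimality}

A method need not use the given score. For an arbitrary, possibly randomized, set-valued method $\hat C$, let $\mathrm{cov}(\hat C)$ and $\mathrm{size}(\hat C)$ be its coverage and expected size conditional on the data. Let $\mathrm{size}^*$ be the expected size of the sets given by the smallest threshold $\tau$ with $F(\tau)=1-\alpha$, and define
\[
\mathcal L(\hat C):=\big(1-\alpha-\mathrm{cov}(\hat C)\big)_++\big(\mathrm{size}(\hat C)-\mathrm{size}^*\big)_+ .
\]

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1/4)$ and $\Lambda\ge\max\{5,K\}$, and suppose that $\cX$ has at least $K+1$ points. Define
\[
\underline r:=r_{\mathrm M}\ \text{ under (M)},\qquad
\underline r:=\frac1{\sqrt m}+(mn)^{-\frac{\sigma}{2\sigma+d}}+\frac{r_{\mathrm H}}{\{\log(N+2)\}^{C}}\ \text{ under (H)}.
\]
For all $m\le n\le N$, there are regions and a score such that
\[
\inf_{\htau}\sup\Err(\htau)\ge c\,\underline r,\qquad
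\inf_{\hat C}\sup\E[\mathcal L(\hat C)]\ge c\,\underline r .
\]
The suprema are over all $(P,Q,\pi,T)$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:inform}.
\end{theorem}

Note that $\underline r\ge r_{\mathrm H}$ under (H) when $N\ge N_*$. By the \emph{minimax error} we mean $\inf_{\htau}\sup\Err(\htau)$ for the least favorable regions and score.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}, the following hold.
\begin{itemize}
\item[(a)] With Assumption~\ref{as:inform} alone, the minimax error is of order $m^{-1/2}+\min\{1,\sqrt{|\cX|/(mn)}\}$. It does not tend to zero if $\cX$ is infinite.
\item[(b)] On $[0,1]^d$, under (H) or under (M) with the Euclidean metric, the minimax error is $\mathcal O(m^{-1/2})$ along a sequence of sample sizes if and only if $n\gtrsim m^{d/(2\sigma)}$. This threshold does not depend on $N$.
\item[(c)] Suppose that Assumption~\ref{as:inform} holds and that, on each region, $\log w$ is an unknown Lipschitz function of a known statistic $\cX\to[0,1]$, such as the confidence of the classifier. For a fixed, known Lipschitz constant, Algorithm~\ref{alg} has error $\mathcal O(m^{-1/2})$ in any feature space, with no smoothness of $\pi$.
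\end{itemize}
\end{corollary}

Part (a) parallels known limits of distribution-free inference \citep{shah2020,lee2021}. It separates unpaired from paired labels, since the latter estimate $T$ at rate $m^{-1/2}$ by counting.

Below the threshold in part (b), unlabeled data do not change the rate under (M), but they can change its exponent under (H). For example, take $\gamma=0$ and $\beta>1$. Without unlabeled data, the nonparametric term is $(mn^\beta)^{-1/(d+2)}$ up to logarithms. With $N\ge N_*$, it improves to $(mn)^{-\beta/(2\beta+d)}$.

\section{Discussion}

A small, unrepresentative and unpaired clean sample can support valid and tight calibration, provided that either the class probabilities or the selection of the clean sample is smooth. Theorems~\ref{thm:upper} and~\ref{thm:lower} quantify how clean labels, noisy labels and unlabeled features can be exchanged for one another.

Several limitations remain. The constants in~\eqref{eq:delta} are conservative, their dependence on $K$ is not optimized, and the method has not been evaluated numerically. The smoothness must be known, and the noise must be class-conditional. Under (H) with $N<N_*$, a logarithmic gap separates the two bounds. Finally, the lower bounds concern performance conditional on the calibration data. They do not rule out a smaller marginal over-coverage at the price of more variable sets.

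\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Mathematical Proofs}

\subsection{Auxiliary Lemmas}

For a set $E$, write $P_E$ and $Q_E$ for the conditional distributions given $E$. For the analysis, attach a latent noisy label to every target point. Because of the shuffle, the labeled target points form a uniformly random subset of size $n$, independent of all features, labels and weights. Let $\tU^\circ:=-a_*\sum_ia_ie_{\tY_i}$, with the sum over all target points of the group.

\begin{lemma}\label{lem:contrast}
Let $\cG$ be a $\sigma$-field, generated by functions of the features and of the randomization of the rule, that determines which groups are accepted. Suppose that, given $\cG$, the pairs $(U,\tU^\circ)$ of the accepted groups are independent and satisfy $\|\E[\tU^\circ-TU\mid\cG]\|\le b$. Then
\[
\E[\xi_j]\le b+6\sqrt{\frac{KN'}{nh}},\qquad
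\E\big[\|U_j-\E[U_j\mid\cG]\|\,;\,B_j\text{ complete}\big]\le\sqrt{\frac Kh}.
\]
In particular, $\delta^*\le\delta(b)$.
\end{lemma}

\begin{proof}
Work on the event that $B_j$ is complete, and let $\tU_j^\circ$ be the average of $\tU^\circ$ over its first $h$ accepted groups. We have $\|\tU^\circ-TU\|_2\le3$, $\|U\|_2\le1$ and $\|\cdot\|\le\sqrt K\|\cdot\|_2$. Conditional independence gives the second claim, and also $\E[\|\tU^\circ_j-TU_j\|\mid\cG]\le b+3\sqrt{K/h}$.

Let $R_i$ indicate that target point $i$ is labeled. Then $\tU_j-\tU_j^\circ=h^{-1}\sum_i(N'R_i/n-1)v_i$, where $v_i=-a_*a_ie_{\tY_i}$ for points in the $h$ groups and $v_i=0$ otherwise. Thus $\sum_i\|v_i\|_2^2\le9h$. The variance formula for sampling without replacement bounds the mean squared Euclidean norm of this difference by $h^{-2}(N'/n)\sum_i\|v_i\|_2^2\le9N'/(nh)$. The first claim follows because $N'\ge n$.
\end{proof}

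\begin{lemma}\label{lem:count}
Let $Q\le\Lambda P$, and let $B$ be a region with $Q(B)\ge1/\Lambda$ and at most $c_0N'$ blocks, where $c_0:=1/(32g\Lambda^2)$. Suppose that a group is accepted with probability at least $q$ whenever its block $E$ satisfies $Q_E\le4\Lambda^2P_E$. Then $B$ has at least $c_1mq$ accepted groups, except with probability at most $C_1/(mq)$. Here $c_1,C_1>0$ depend only on $g$ and $\Lambda$.
\end{lemma}

\begin{proof}
Call a block $E\subseteq B$ good if $Q(E)\ge P(E)/(4\Lambda)$ and $N'P(E)\ge8g$. The blocks failing the first condition have total $Q$-mass at most $1/(4\Lambda)$. Those failing the second have total $Q$-mass at most $8g\Lambda c_0=1/(4\Lambda)$. So the good blocks have $Q$-mass at least $1/(2\Lambda)$, and each satisfies $Q_E\le4\Lambda^2P_E$.

Let $m_E$ and $N_E$ count the clean and target points in a good block $E$. Put $t_E:=\lfloor N'P(E)/(2g)\rfloor$ and $\mu_E:=mQ(E)$, so that $\mu_E\le4g\Lambda t_E$. The block contains at least
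\[
G_E:=\min\{m_E,t_E\}\,\I{N_E\ge gt_E}
\]
groups. By Chebyshev's inequality, $\PP[N_E<gt_E]\le4/(N'P(E))\le1/2$. By $\min\{x,t\}\ge xt/(x+t)$ and the Cauchy--Schwarz inequality,
\[
\E\min\{m_E,t_E\}\ge\frac{t_E\,\mu_E^2}{\E[m_E(m_E+t_E)]}\ge\frac{\mu_E}{2+4g\Lambda}.
\]
The two factors of $G_E$ are independent, so $\mathrm{Var}(G_E)\le\mu_E+\mu_Et_E\,\PP[N_E<gt_E]\le2\mu_E$.

Increasing functions of distinct coordinates of a multinomial vector have non-positive covariance \citep{joagdev1983}. Applying this to each of the two independent samples shows that distinct $G_E$ have non-positive covariance. Hence $\sum_EG_E$ has mean at least a constant times $m$ and variance at most $2m$. It is therefore at least half its mean, except with probability $\mathcal O(1/m)$. Given the block memberships, the groups in good blocks are accepted independently, each with probability at least $q$. Chebyshev's inequality for the binomial distribution completes the proof.
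\end{proof}

\subsection{Lower Bound on Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We may assume $\delta\le\alpha$. Let $\Psi:=\sup_t|\hat F_0(t)-F(t)|$ if step~2 succeeds, and $\Psi:=0$ otherwise. On success,
\[
\hat WT-I=\hat W(T\mathbf U-\tilde{\mathbf U})\mathbf U^{-1},\qquad\text{so}\qquad\|\hat WT-I\|\le A^2\sum_j\xi_j .
\]
Let $F_{kl}(t):=\PP[\hat s(X,k)\le t,\ \tY=l]$ for $X\sim P$, and let $\hat F_{kl}$ be its empirical version. For any fixed matrix $W$,
\[
\Big|\sum_{k,l}W_{kl}F_{kl}(t)-F(t)\Big|
=\Big|\E\sum_k\I{\hat s(X,k)\le t}\,\big[(WT-I)\pi(X)\big]_k\Big|\le\|WT-I\|.
\]
Since $\hat F_0=\sum_{k,l}\hat W_{kl}\hat F_{kl}$, we get $\Psi\le A^2\sum_j\xi_j+A\sum_{k,l}\sup_t|\hat F_{kl}(t)-F_{kl}(t)|$. On $[0,1]$, $F_{kl}$ is the distribution function of the variable equal to $\hat s(X,k)$ if $\tY=l$ and to $2$ otherwise. By the DKW inequality \citep{massart1990}, each supremum exceeds $x$ with probability at most $2e^{-2nx^2}$, so its mean is at most $2/\sqrt n$. Hence $\E[\Psi]\le\delta^*$.

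Next, $F(\htau)\ge1-\alpha+\delta-\Psi$. This is clear if $\htau=1$, and it follows from the right-continuity of $\hat F_0$ otherwise. Taking expectations proves the theorem. For later use, note that on success $F(t)<1-\alpha+\delta+\Psi$ for all $t<\htau$. By the continuity of $F$,
\begin{equation}\label{eq:err}
\Err(\htau)\le\delta+\delta^*+\PP[\text{step 2 fails}].
\end{equation}
\end{proof}

\subsection{The Two Implementations}

\begin{proof}[Proof of Proposition~\ref{prop:M}]
Let $\cG$ record the cell of every point. Given $\cG$, the points are independent, and an accepted pair in a cell $E$ has
\[
\E[\tU^\circ-TU\mid\cG]=T\Big(\int\pi\,dP_E-\int\pi\,dQ_E\Big).
\]
Let $t:=\min\{1,(2\varepsilon)^\gamma\}$. Then $Q_E\ge(1-t)P_E$. This is trivial if $t=1$, and it follows from $\inf_Ew\ge e^{-t}\sup_Ew$ otherwise. Hence $Q_E=(1-t)P_E+tQ''$ for a probability measure $Q''$ on $E$. The displayed vector therefore has norm at most $t\cdot2(2\varepsilon)^\beta\le b$, and Lemma~\ref{lem:contrast} applies.
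\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:H}]
The linear monomials in~\eqref{eq:lp} force $|y_1-y_2|_\infty\le\eta$. Let $0<\zeta\le\max\{\beta,\gamma\}$. Subtract from a function $f$ its Taylor polynomial of degree $\lceil\zeta\rceil-1\le\ell$ at a point of the cube. In the rescaled coordinates, the remainder has sup norm and $\min\{\zeta,1\}$-H\"older seminorm at most $C_{d,\zeta}\|f\|_\zeta H^\zeta$. The weights annihilate the polynomial, so
\begin{equation}\label{eq:taylor}
\Big|\sum_ia_if(x_i)\Big|\le C'_{d,\zeta}\,\|f\|_\zeta\,\eta^{\min\{\zeta,1\}}H^\zeta .
\end{equation}
This also holds trivially for $\zeta=0$.

Let $\cG$ record the block memberships and the ordered locations $(x_1,\dots,x_g)$ of every group, but not the position of its clean point. The weights are $\cG$-measurable, and the groups are independent given $\cG$. Let $p_i$ be the conditional probability that the clean point is in position $i$. If $\gamma=0$, then $p_1=1$. If $\gamma>0$, Bayes' rule gives $p_i=w(x_i)/\sum_lw(x_l)$. Given the position, the vector $Te_Y$ of the clean point and the vector $e_{\tY}$ of a target point both have mean $T\pi(x)$ at location $x$. Therefore
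\[
\E[\tU^\circ-TU\mid\cG]=-\Big(\sum_ia_ip_i\Big)\,T\sum_la_l\pi(x_l).
\]
Apply~\eqref{eq:taylor} to each $\pi_k$. If $\gamma>0$, we have $w\propto e^f$ with $\|f\|_\gamma\le L$, and we also apply~\eqref{eq:taylor} to $e^f$, using $e^f\ge e^{-L}$ in the denominator of $p_i$. The product is at most $C_0\eta^\nu H^\sigma$, and Lemma~\ref{lem:contrast} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:accept}]
We use two facts. First, any finite family of vectors in $\mathbb R^D$ contains a basis of its span in which every member has coordinates in $[-1,1]$. This follows from Cramer's rule for a basis of maximal volume, called a barycentric spanner \citep{awerbuch2008}. Second, $s\ge d$ real polynomials of degree at most $\ell$ in $d$ variables realize at most $(C\ell s/d)^d$ sign vectors in $\{-,0,+\}^s$, for an absolute constant $C$ \citep{warren1968,pollack1993}.

Define the random set
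\[
V:=\Big\{y\in[0,1]^d:\ \phi(y)=\sum_{i\ge3}c_i\phi(y_i)\text{ for some }(c_i)\text{ with }\sum_i|c_i|\le D\Big\}.
\]
By the first fact, at most $D$ of the vectors $\phi(y_2),\dots,\phi(y_g)$ fail to be such a combination of the others. Exchangeability gives $\E[P'(V^c)]\le D/(g-1)$. Hence $\E[Q'(V)]\ge1-\Lambda'D/(g-1)\ge1/2$.

Now fix $y_3,\dots,y_g$. Take a barycentric spanner of $\phi(y_3),\dots,\phi(y_g)$, and extend its coordinate functionals linearly to $\mathbb R^D$. Composing them with $\phi$ gives at most $D$ polynomials $\psi_j$ of degree at most $\ell$, with $|\psi_j|\le D$ on $V$. Partition $V$ according to the signs of the polynomials $\psi_j-t\eta/D$, for all $j$ and all integers $t$ with $|t|\le D^2/\eta+1$. By the second fact, there are at most $C_{d,\ell}\,\eta^{-d}$ classes.

If $y_1$ and $y_2$ lie in the same class, then $|\psi_j(y_1)-\psi_j(y_2)|\le\eta/D$ for every $j$. So $\phi(y_1)-\phi(y_2)$ is a combination of the spanner with coefficients of total size at most $\eta$, and~\eqref{eq:lp} is feasible. Summing over the classes $E$, this event has conditional probability
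\[
\sum_EQ'(E)P'(E)\ge\frac1{\Lambda'}\sum_EQ'(E)^2\ge\frac{Q'(V)^2\,\eta^d}{\Lambda'\,C_{d,\ell}} .
\]
Finally, $\E[Q'(V)^2]\ge1/4$.
\end{proof}

\subsection{Theoretical Upper Bound on Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Tuning.} Let $c_0,c_1$ be as in Lemma~\ref{lem:count}, with $g=2$ under (M) and $g=2+\lceil8\Lambda^2D\rceil$ under (H). If $c_0n<1$ or $r\ge1$, then $r$ is bounded below, and we take $\delta>\alpha$ so that $\htau=1$. Otherwise we proceed as follows.

Under (M), choose $\varepsilon$ attaining the infimum in~\eqref{eq:rateM} within a factor of two. In each region, merge the cells into at most $\lfloor c_0n\rfloor$ blocks of at most $n_\varepsilon:=\lceil\cN(\varepsilon)/\lfloor c_0n\rfloor\rceil$ cells each. The last display of the previous proof, applied to these cells, shows that Lemma~\ref{lem:count} holds with $q=1/(4\Lambda^2n_\varepsilon)$.

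Under (H), set
\[
N':=\min\{N,\max\{n,\lceil N_*\rceil\}\},\qquad
H:=\frac1{\lfloor(c_0N')^{1/d}\rfloor},\qquad
\eta:=\min\Big\{1,\Big(\frac{N'}{N_*}\Big)^{\frac{2\sigma+d}{d(2\nu+d)}}\Big\}.
\]
The clean point is first with probability at least $1/g$. By Proposition~\ref{prop:accept} with $\Lambda'=4\Lambda^2$, Lemma~\ref{lem:count} holds with $q=c\eta^d$.

In both cases take $h:=\lceil c_1mq\rceil$, $\delta:=\delta(b)$ and $A:=2\Lambda/c_*$, where $c_*:=1$ under (M) and $c_*:=e^{-2L}/g$ under (H). Part (i) follows from Theorem~\ref{thm:valid} and Propositions~\ref{prop:M} and~\ref{prop:H}.

\emph{Probability of failure.} Let $\bar\delta:=b+\{N'/(nmq)\}^{1/2}$, so that $\delta\le C\bar\delta$. Consider the $K$ regions of Assumption~\ref{as:inform}. By Lemma~\ref{lem:count}, they are all complete except with probability at most $\min\{1,C/(mq)\}\le C\bar\delta$. Work on that event.

For an accepted group, $\E[U\mid\cG]$ equals $\int\pi\,dQ_E$ under (M), and $\sum_ip_ia_i^2\pi(x_i)$ under (H), where $p_1a_1^2\ge c_*$. So $\E[\mathbf U\mid\cG]$ is a matrix $\Pi$ as in Assumption~\ref{as:inform} with its columns multiplied by factors in $[c_*,1]$. Its inverse has norm at most $\Lambda/c_*$. By Lemma~\ref{lem:contrast} and Markov's inequality, the bounds
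\[
\|\mathbf U-\E[\mathbf U\mid\cG]\|\le\frac{c_*}{2\Lambda},\qquad
\|\tilde{\mathbf U}-T\mathbf U\|\le\frac{c_*}{4\Lambda^2}
\]
hold except with probability $C\bar\delta$. The first gives $\|\mathbf U^{-1}\|\le A$. The second then gives $\|\tilde{\mathbf U}\mathbf U^{-1}-T\|\le1/(2\Lambda)$, so $\tilde{\mathbf U}$ is invertible and $\|\hat W\|\le2\Lambda\le A$. If $\delta\le\alpha$, then~\eqref{eq:err} yields $\Err(\htau)\le C\bar\delta$. If $\delta>\alpha$, this bound is trivial.

\emph{The rate.} Under (M), $\bar\delta\le C[\varepsilon^\sigma+m^{-1/2}+\{\cN(\varepsilon)/(mn)\}^{1/2}]\le Cr_{\mathrm M}$. Under (H),
\[
\bar\delta\le C\Big[\eta^\nu(N')^{-\sigma/d}+\Big(\frac{N'}{mn\,\eta^d}\Big)^{1/2}\Big].
\]
If $N\ge N_*$, then $\eta=1$ and $N_*\le N'\le n+2N_*$, so $\bar\delta\le C[m^{-1/2}+(mn)^{-\sigma/(2\sigma+d)}]=Cr_{\mathrm H}$. If $N<N_*$, then $N'=N$ and $\eta^{2\nu+d}=N^{1+2\sigma/d}/(mn)$. Both terms in the bracket then equal $[(mn)^\nu N^{\sigma-\nu}]^{-1/(2\nu+d)}$.
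\end{proof}

\subsection{Minimax Optimality}

\subsubsection{Reduction to a testing problem}

Take a set $B_1$ and distinct points $x_0,x_2,\dots,x_K$ outside it. Let $B_k=\{x_k\}$ for $2\le k\le K$, and let any further regions be empty. Put
\[
P(\{x_0\})=\tfrac34,\qquad P(B_k)=\tfrac1{4K},\qquad Q(B_k)=\tfrac1K\qquad(k\in[K]).
\]
The free parameters are $\theta\in[0,1/50]$, the distribution $P_{B_1}$, and two functions $u,f$ on $B_1$ bounded by $1/25$. Let $dQ_{B_1}\propto(1+u)\,dP_{B_1}$ and $\pi(x_k)=e_k$ for $k\ge2$. On $B_1\cup\{x_0\}$ only the labels $1$ and $2$ occur, with
\[
\pi_1(x_0)=\frac{1+\theta}3,\qquad\pi_1(x)=\frac{(1+\theta)(1+f(x))}2\quad(x\in B_1).
\]
The matrix $T$ changes label $1$ into label $2$ with probability $\theta/(1+\theta)$ and leaves the other labels alone. The distribution of the noisy labels therefore does not depend on $\theta$.

Both labels have probability at least $0.46$ on $B_1$. Assumption~\ref{as:inform} holds, since $Q\le5P$, $\|T^{-1}\|=1+2\theta$ and $\|\Pi^{-1}\|\le4$. With $V$ uniform on $[0,1]$, let $\hat s(x_0,1)=(1+V)/3$. For every other pair, let $\hat s(x,k)=V/3$ if $\pi_k(x)>0$ and $\hat s(x,k)=1$ otherwise. This score does not depend on the parameters, and $F$ is continuous.

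\begin{lemma}\label{lem:test}
Consider two priors on members of this family that satisfy Assumption~\ref{as:smooth}, one with $\theta=0$ and one with $\theta=\theta_1$. If the resulting distributions of the data are within total variation distance $1/2$, then both minimax risks in Theorem~\ref{thm:lower} are at least $c\theta_1$.
\end{lemma}

\begin{proof}
Write $\pi_0:=\pi_1(x_0)\in[1/3,0.34]$, and define the statistic $v:=\frac34\PP[1\notin\hat C(x_0)\mid\text{data}]$. For a threshold $\htau\ge1/3$, we have $1-F(\htau)=\pi_0v$. For $\htau<1/3$, we have $1-F(\htau)\ge\pi_0v\ge1/4>\alpha$. In both cases, $|v-\alpha/\pi_0|\le3|F(\htau)-(1-\alpha)|$.

For a general method, let $v'$ be the conditional expected number of excluded labels $k$ with $\pi_k(X_{\rm test})>0$, not counting the pair $(x_0,1)$. Let $s_0$ be the expected number of labels with $\pi_k(X_{\rm test})>0$. Then
\[
\mathrm{size}^*=s_0-\alpha/\pi_0,\qquad\mathrm{size}(\hat C)\ge s_0-v-v',\qquad1-\mathrm{cov}(\hat C)\ge\pi_0v+0.46\,v'.
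\]
Thus $v+v'\ge\alpha/\pi_0-\mathcal L$ and $\pi_0v+0.46v'\le\alpha+\mathcal L$. These imply $v'\le12\mathcal L$ and $|v-\alpha/\pi_0|\le13\mathcal L$.

Under the two priors, the values of $\alpha/\pi_0=3\alpha/(1+\theta)$ differ by at least $2\alpha\theta_1$. So the two Bayes risks of $v$ for absolute error sum to at least $\alpha\theta_1$.
\end{proof}

We next reduce to one small piece of $B_1$. Let $(I,dy)$ be either $\{-1,1\}$ or $[0,1]^d$, with the uniform distribution. For an integer $M$, put
\[
\lambda_{\rm c}:=\frac{1000m}M,\qquad\lambda_{\rm n}:=\frac{1000n}M,\qquad\lambda_\circ:=\frac{1000N}M,\qquad\lambda:=\lambda_{\rm c}+\lambda_{\rm n}+\lambda_\circ .
\]
The \emph{local experiment} has parameters $(p,u,f,\theta)$, with $p:I\to[0,1]$. It observes a Poisson process on $I$ with five marks: clean with label $1$ or $2$, noisy with label $1$ or $2$, and unlabeled. Its intensity is $p(y)\,\omega(u(y),f(y),\theta)\,dy$, where, with $\pi_1=(1+\theta)(1+f)/2$,
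\begin{equation}\label{eq:omega}
\omega(u,f,\theta):=\Big(\lambda_{\rm c}(1+u)\pi_1,\ \lambda_{\rm c}(1+u)(1-\pi_1),\ \lambda_{\rm n}\frac{1+f}2,\ \lambda_{\rm n}\frac{1-f}2,\ \lambda_\circ\Big).
\end{equation}
Let $\mathbb L$ be its law at $(p,u,f,\theta)=(1,0,0,0)$. Squared Hellinger distance means $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

\begin{lemma}\label{lem:poisson}
Let $B_1$ contain $M$ disjoint copies of $I$. Consider two priors on $(p,u,f)$, used with $\theta=0$ and $\theta=\theta_1$ respectively. Suppose that:
\begin{itemize}
\item[(a)] any $M$ draws of $(u,f)$, one for each copy, extend to functions on $B_1$ that are bounded by $1/25$ and for which Assumption~\ref{as:smooth} holds;
\item[(b)] under both priors, either $p\equiv1$ always, or $\lambda\le1$ and $p\equiv1$ with probability at least $1/2$;
\item[(c)] the two mixtures of the local experiment have squared Hellinger distance at most $1/(100M)$.
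\end{itemize}
Then both minimax risks are at least $c\theta_1$.
\end{lemma}

\begin{proof}
Draw the parameters independently on the $M$ copies, and let $P_{B_1}$ have density proportional to $p$ on them, or be arbitrary if $p$ vanishes. By (c), the two laws of the $M$ local experiments are within total variation distance $1/10$. Given the parameters and the counts, the clean, noisy and unlabeled Poisson points, in random order, are i.i.d.\ from the correct conditional distributions on $B_1$.

By (b), the number of clean points dominates a variable with mean at least $480m$ and variance at most $1000m$. So it is less than $m$ with probability at most $0.005$. The same holds for the other two types, with $n$ and $N$ in place of $m$.

To generate the real data, first decide for each observation whether it falls in $B_1$, and draw it completely if it does not. This step involves no unknown parameter. Then fill the slots in $B_1$ with Poisson points of the right type. The result is exact unless the points run out. Hence the two distributions of the real data are within total variation distance $0.1+6\cdot0.005<1/2$, and Lemma~\ref{lem:test} applies.
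\end{proof}

\subsubsection{The product term}

\begin{lemma}\label{lem:pairs}
Let $I=\{-1,1\}$, $p\equiv1$, $a,b\in[0,1/25]$ and $M\ge1000n$. With $\epsilon$ a uniform random sign, consider the two priors
\[
u(y)=a\epsilon y,\quad f(y)=b\epsilon y,\quad\theta=0;\qquad\qquad
u(y)=a\epsilon y,\quad f(y)=-b\epsilon y,\quad\theta=\theta_1:=\frac{2ab}{1-ab}.
\]
The squared Hellinger distance between the two mixtures is at most $C(ab)^2mn/M^2$.
\end{lemma}

\begin{proof}
The unlabeled points are independent of the rest and have a fixed law, so we ignore them. Let $\mathcal R_0$ and $\mathcal R_1$ be the densities of the two mixtures with respect to $\mathbb L$. The total intensity does not depend on the parameters. So, on a configuration of $s$ points, each density is an average over $\epsilon$ of a product of $s$ factors. Each factor lies in $[1/2,2]$ and has bounded first and second derivatives in $(a,b)$.

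The difference $\mathcal R_1-\mathcal R_0$ vanishes if $b=0$. It also vanishes if $a=0$, as one sees by changing the sign of $\epsilon$. Hence $|\mathcal R_1-\mathcal R_0|\le C^sab$. The same sign change shows that it vanishes when there is no clean point. It vanishes on a single clean point too, because $(1+\theta_1)(1-ab)=1+ab$. With $s_{\rm c}$ the number of clean points, the squared Hellinger distance is thus at most
\[
\E_{\mathbb L}\frac{(\mathcal R_1-\mathcal R_0)^2}{\mathcal R_0}\le(ab)^2\,\E_{\mathbb L}\big[C^ss_{\rm c}(s-1)\big]\le C(ab)^2\lambda_{\rm c}\lambda_{\rm n},
\]
where we used $\lambda_{\rm c}\le\lambda_{\rm n}\le1$.
\end{proof}

\subsubsection{The term due to the unknown feature distribution}

Now let $I=[0,1]^d$, and take H\"older norms on $I':=[-1,2]^d$. Say that a function of $(y;y_1,\dots,y_s)\in I'\times I^s$ has \emph{$\zeta$-cost} at most $\kappa$ if it can be written as
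\[
\int\varphi_z(y)\prod_{a=1}^sv_{z,a}(y_a)\,\mu(dz),\qquad|v_{z,a}|\le1,\qquad\int\|\varphi_z\|_\zeta\,\mu(dz)\le\kappa,
\]
for some measure $\mu$.

\begin{lemma}\label{lem:interp}
Let $\zeta\in\{\beta,\gamma\}$, $s\ge2$, $i\in[s]$, $R>0$ and $S\ge8$. There are a function $\chi_i:I^s\to[0,1]$ and a function $\mathcal I_i$ on $I'\times I^s$ such that
\[
\mathcal I_i(y_l;y_1,\dots,y_s)=\I{l=i}\,\{1-\chi_i(y_1,\dots,y_s)\}\qquad(l\in[s]),
\]
the $\zeta$-cost of $\mathcal I_i$ is at most $(CS)^sR^{\min\{\zeta,1\}+2/S}$, and $\|\chi_i\|_{L^2}\le(CS)^sR^{-d/2+2/S}$.
\end{lemma}

\begin{proof}
Write $\zeta':=\min\{\zeta,1\}$ and $\bar t:=\max\{t,1\}$. For $a\ne i$ and $t>0$, define
\[
k_{t,a}(y):=\langle y-y_a,\,y_i-y_a\rangle\times
\begin{cases}
e^{-t|y_i-y_a|^2}&\text{if }t\le1\text{ or }\zeta\ge1,\\
e^{-t|y_i-y_a|^2/2-t|y-y_a|^2/2}&\text{otherwise.}
\end{cases}
\]
This vanishes at $y=y_a$ and equals $|y_i-y_a|^2e^{-t|y_i-y_a|^2}$ at $y=y_i$. The latter has integral one over $t>0$ when $y_i\ne y_a$. Let $\mathcal T$ be the set of $(t_a)_{a\ne i}\in(0,\infty)^{s-1}$ with $\prod_a\bar t_a\le R^2$, and put
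\[
\mathcal I_i(y):=\int_{\mathcal T}\prod_{a\ne i}k_{t_a,a}(y)\,dt,\qquad\chi_i:=1-\mathcal I_i(y_i).
\]
The interpolation property and $\chi_i\in[0,1]$ are immediate.

\emph{The $L^2$ bound.} Almost everywhere, $\chi_i$ is the integral of $\prod_ak_{t_a,a}(y_i)$ over $\mathcal T^c$. The function $|x|^2e^{-t|x|^2}$ has $L^2([-1,1]^d)$ norm at most $C\bar t^{\,-1-d/4}$. The indicator of $\mathcal T^c$ is at most $(R^{-2}\prod_a\bar t_a)^{d/4-1/S}$. Minkowski's inequality gives
\[
\|\chi_i\|_{L^2}\le R^{-d/2+2/S}\Big(C\int_0^\infty\bar t^{\,-1-1/S}dt\Big)^{s-1}\le(CS)^sR^{-d/2+2/S}.
\]

\emph{The cost.} For a standard normal vector $Z$,
\[
x\,e^{-t|x|^2/2}=t^{-1/2}\,\E\big[Z\sin(\sqrt t\,\langle Z,x\rangle)\big].
\]
In the first case of the definition of $k_{t,a}$, apply this with $2t$ to $x=y_i-y_a$ and expand the sine of the difference. The functions of $y$ that appear are $1$ and the coordinates, so the cost is at most $Ct^{-1/2}$. In the second case, apply it to both $y_i-y_a$ and $y-y_a$. The functions of $y$ are now the sine and cosine of $\sqrt t\langle Z,y\rangle$, whose norms are at most $C(1+\sqrt t|Z|)^\zeta$, so the cost is at most $Ct^{-1+\zeta/2}$. In both cases, it is at most $Ct^{-1/2}\bar t^{\,(\zeta'-1)/2}$.

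Costs are submultiplicative up to a constant, because H\"older norms are. The indicator of $\mathcal T$ is at most $(R^2/\prod_a\bar t_a)^{\zeta'/2+1/S}$. So the cost of $\mathcal I_i$ is at most
\[
R^{\zeta'+2/S}\Big(C\int_0^\infty t^{-1/2}\,\bar t^{\,-1/2-1/S}dt\Big)^{s-1}\le(CS)^sR^{\zeta'+2/S}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:markov}
Let $G$ be a polynomial of degree at most $k$ on a real vector space, with $|G|\le1$ on a convex set $\cC$. If $v_1,\dots,v_j\in\cC-\cC$, the directional derivatives satisfy $|D_{v_1}\cdots D_{v_j}G|\le(4k^2)^j$ on $\cC$.
\end{lemma}

\begin{proof}
Markov's inequality states that a polynomial of degree $k$ bounded by one on $[0,1]$ has derivative bounded by $2k^2$ there \citep{borwein1995}. Hence $|D_{x'-x}G(x)|\le2k^2$ for $x,x'\in\cC$. Write $v_1=(x'-x)-(x''-x)$ with $x',x''\in\cC$ to obtain the case $j=1$, and iterate.
\end{proof}

\begin{lemma}\label{lem:dual}
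Under (H), if $N\le N_*$ and $N$ exceeds a sufficiently large constant, then both minimax risks are at least $c\,[(mn)^\nu N^{\sigma-\nu}]^{-1/(2\nu+d)}(\log N)^{-C}$.
\end{lemma}

\begin{proof}
The idea is that any statistic whose mean responds to $\theta$ must respond more strongly to the nuisance parameters, apart from a small contribution of close points. Duality then supplies the two priors.

\emph{Step 1: parameters.} Let $S:=\lceil\log N\rceil$. Let $M$ be the smallest $d$-th power of an integer for which $\lambda\le S^{-8d-4}$, so that $M\asymp NS^{8d+4}$. Split $B_1:=[0,1/2]^d$ into $M$ cubes, each a rescaled copy of $I'\supset I$. Define the convex set
\[
\cC:=\big\{(p,u,f):\ 0\le p\le1,\ \|u\|_\gamma\le c_2M^{-\gamma/d},\ \|f\|_\beta\le c_2M^{-\beta/d}\big\}.
\]
Multiply $u$ and $f$ by a fixed smooth cutoff that equals one on $I$ and is supported in the interior of $I'$. For a small constant $c_2$, the rescaled pieces then join to give condition (a) of Lemma~\ref{lem:poisson}. Put
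\[
A_*:=c_2^2M^{-\sigma/d},\qquad
\theta_1:=[(mn)^\nu N^{\sigma-\nu}]^{-\frac1{2\nu+d}}S^{-C_2},\qquad
R:=(A_*/\theta_1)^{1/\nu}.
\]
Since $N\le N_*$, we have $\theta_1\le N^{-\sigma/d}S^{-C_2}$. So $\theta_1\le A_*S^{-5}$ if the constant $C_2$ is large. Also $\nu\ge1$ and $R\le N^C$, whence $R^{1/S}\le C$.

Let $\mathcal H\subset L^2(\mathbb L)$ consist of the statistics that vanish on configurations of more than $S$ points. Fix $\Phi\in\mathcal H$ of norm one, and define the finite quantities
\[
\Delta:=\sup_{x\in\cC,\ \theta\le\theta_1}|\E_{x,\theta}\Phi-\E_{x,0}\Phi|,\qquad
O_\theta:=\sup_{x,x'\in\cC}|\E_{x,\theta}\Phi-\E_{x',\theta}\Phi|,\qquad
O:=\sup_{\theta\le\theta_1}O_\theta .
\]
In Steps 2--4 we prove that
\begin{equation}\label{eq:key}
\Delta\le\frac O4+e_0,\qquad e_0:=C\,S^{8d+2}\,\theta_1\sqrt{\lambda_{\rm c}\lambda_{\rm n}}\;R^{-d/2}.
\end{equation}

\emph{Step 2: derivatives in the nuisance parameters.} The total intensity $\int p\,(\lambda+\lambda_{\rm c}u)\,dy$ is at most $2\lambda$ and does not depend on $(f,\theta)$. We have $\E_{p,u,f,\theta}\Phi=e^{-\int p(\lambda+\lambda_{\rm c}u)}G$, where
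\[
G:=\sum_{s=0}^S\frac1{s!}\int_{I^s}\Gamma_s\prod_{a}p(y_a)\,dy,\qquad
\Gamma_s:=\sum_{z_1,\dots,z_s}\Phi\big(\{(y_a,z_a)\}_a\big)\prod_a\omega_{z_a}(u_a,f_a,\theta).
\]
Here the $z_a$ run over the marks, $u_a=u(y_a)$ and $f_a=f(y_a)$. Regard $\Gamma_s$ as a polynomial in the separate variables $u_a,f_a$, and write $\Gamma_s^{ij}:=\partial^2\Gamma_s/\partial u_i\partial f_j$. The mixed derivative in the directions $\varphi$ for $u$ and $\psi$ for $f$ is
\[
D_\varphi D_\psi\Gamma_s=\sum_{i,j}\varphi(y_i)\psi(y_j)\,\Gamma_s^{ij}.
\]

For fixed $\theta$, the function $G(p,u,f,\theta)-G(p,u,0,\theta)$ is a polynomial of degree at most $3S$ in $(p,u,f)$, bounded by $e^{2\lambda}O\le2O$ on $\cC$. By Lemma~\ref{lem:markov}, everywhere on $\cC$,
\begin{equation}\label{eq:d2}
|D_\varphi D_\psi G|\le2(36S^2)^2\,\|\varphi\|_\gamma\|\psi\|_\beta\,O/A_*.
\end{equation}
Any function $v$ with $|v|\le1$ gives a direction $(v,0,0)\in\cC-\cC$. Differentiating $s$ more times in such directions, at $p=0$, isolates the term with $s$ points. Since $\Gamma_s$ is symmetric, for $|v_a|\le1$ we obtain
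\begin{equation}\label{eq:ds}
\Big|\int_{I^s}D_\varphi D_\psi\Gamma_s\prod_av_a(y_a)\,dy\Big|\le2(36S^2)^{s+2}\,\|\varphi\|_\gamma\|\psi\|_\beta\,O/A_*.
\end{equation}

\emph{Step 3: the derivative in $\theta$.} From~\eqref{eq:omega}, $(1+\theta)\,\partial_\theta\omega=(1+u)(1+f)\,\partial_u\partial_f\omega$. Hence
\[
(1+\theta)\,\partial_\theta\Gamma_s=\sum_i(1+u_i)(1+f_i)\Gamma_s^{ii}
=D_{1+u}D_{1+f}\Gamma_s-\sum_{i\ne j}(1+u_i)(1+f_j)\Gamma_s^{ij},
\]
where $1+u$ and $1+f$ are treated as fixed directions. By~\eqref{eq:d2},
\begin{equation}\label{eq:dtheta}
|\partial_\theta G|\le\frac{CS^4O}{A_*}+\sum_{s=2}^S\frac1{s!}\sum_{i\ne j}\Big|\int_{I^s}\Gamma_s^{ij}\,(1+u_i)(1+f_j)\prod_ap(y_a)\,dy\Big|.
\end{equation}

\emph{Step 4: the off-diagonal terms.} Fix $s$ and $i\ne j$, and put $R_s:=RS^{-7s}$. Apply Lemma~\ref{lem:interp} with radius $R_s$, once to $i$ with $\zeta=\gamma$ and once to $j$ with $\zeta=\beta$. By the interpolation property,
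\[
(1-\chi_i)(1-\chi_j)\,\Gamma_s^{ij}=\sum_{i',j'}\mathcal I_i(y_{i'})\,\mathcal I_j(y_{j'})\,\Gamma_s^{i'j'}.
\]
Insert the representations of $\mathcal I_i$ and $\mathcal I_j$, and apply~\eqref{eq:ds} inside them. The weight $(1+u_i)(1+f_j)\prod_ap(y_a)$ is four times a product of functions bounded by one, so it can be absorbed in the $v_a$. The part of the integral in~\eqref{eq:dtheta} carrying the factor $(1-\chi_i)(1-\chi_j)$ is therefore at most
\[
8(36S^2)^{s+2}(CS)^{2s}R_s^{\nu+4/S}\frac O{A_*}\le C^sS^{6s}R_s^\nu\frac O{A_*}\le\Big(\frac CS\Big)^s\frac O{\theta_1}.
\]

The remaining part carries a factor between $0$ and $\chi_i+\chi_j$. Only the clean entries of $\omega$ depend on $u$, and only the labeled entries depend on $f$. Writing $\omega^0:=\omega(0,0,0)$, we thus have
\[
|\Gamma_s^{ij}|\le C^s\sum_{z:\ z_i\text{ clean},\ z_j\text{ labeled}}|\Phi|\prod_a\omega^0_{z_a}.
\]
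The weights $\prod_a\omega^0_{z_a}$ in this sum total at most $2\lambda_{\rm c}\lambda_{\rm n}\lambda^{s-2}$. Since $\Phi$ has norm one, $\int\sum_z\Phi^2\prod_a\omega^0_{z_a}\,dy\le e^\lambda s!$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:interp}, the remaining part is at most
\[
(CS)^s\sqrt{s!\,\lambda_{\rm c}\lambda_{\rm n}\lambda^{s-2}}\;R_s^{-d/2}.
\]
Substituting both bounds into~\eqref{eq:dtheta} gives
\[
\theta_1|\partial_\theta G|\le O\Big[\frac CS+\sum_{s\ge2}\Big(\frac CS\Big)^s\Big]
+\theta_1\sqrt{\lambda_{\rm c}\lambda_{\rm n}}\,R^{-d/2}\sum_{s\ge2}\big(CS^{4d+1}\big)^s\lambda^{(s-2)/2}.
\]
For large $N$, the bracket is at most $1/4$. The last sum is at most $CS^{8d+2}$, because $\sqrt\lambda\le S^{-4d-2}$. Since $|\partial_\theta\E_{x,\theta}\Phi|\le|\partial_\theta G|$, this proves~\eqref{eq:key}.

\emph{Step 5: duality.} We have $O\le O_0+2\Delta$, so~\eqref{eq:key} implies $\Delta\le O_0/2+2e_0$. Consider the finitely supported priors on $\cC$ that give mass at least $1/2$ to $(1,0,0)$. Let $\cK_\theta\subset\mathcal H$ be the convex set of their mixture densities with respect to $\mathbb L$ at the value $\theta$, truncated to configurations of at most $S$ points. Then
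\[
\inf_{\mathcal R\in\cK_{\theta_1}}\langle\Phi,\mathcal R\rangle-\sup_{\mathcal R\in\cK_0}\langle\Phi,\mathcal R\rangle
\le\frac\Delta2+\frac{\Delta-O_0}2\le2e_0 .
\]
This holds for every unit vector $\Phi\in\mathcal H$. By the separation theorem in Hilbert space, the distance between $\cK_0$ and $\cK_{\theta_1}$ is at most $2e_0$. Choose two priors whose truncated densities are within $3e_0$.

The mixture with $\theta=0$ has density at least $1/2$. Under either mixture, more than $S$ points occur with probability at most $(2\lambda)^S$. Hence the squared Hellinger distance is at most $18e_0^2+2(2\lambda)^S$. Now $M(2\lambda)^S\to0$ as $N\to\infty$, and
\[
Me_0^2\le C\,S^{16d+4}\,mn\,M^{\sigma/\nu-1}\,\theta_1^{(2\nu+d)/\nu}
\le C\,S^{\,16d+4+(8d+4)(\sigma/\nu-1)-C_2(2\nu+d)/\nu}.
\]
Choose $C_2$ so that this exponent is negative. For large $N$, all conditions of Lemma~\ref{lem:poisson} then hold.
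\end{proof}

\subsubsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to bound the risks by each term of $\underline r$ separately, and then to use the regions and score belonging to the largest term.

For the term $m^{-1/2}$, let $B_1$ be a single point and $u=f=0$. Only the clean labels depend on $\theta$, and the Kullback--Leibler divergence between $\theta=0$ and $\theta=\theta_1$ is at most $Cm\theta_1^2$. Apply Pinsker's inequality and Lemma~\ref{lem:test} with $\theta_1=c/\sqrt m$.

Under (M), choose $\varepsilon$ so that $2\varepsilon^\sigma$ equals the second term of~\eqref{eq:rateM}. By the definition of that term, $\cN(\varepsilon)\ge mn\varepsilon^{2\sigma}$. If $m\varepsilon^{2\sigma}$ is below a large constant, the first bound suffices. Otherwise $M:=\lfloor mn\varepsilon^{2\sigma}/4\rfloor\ge1000n+K$, so there are $2M+K$ points with pairwise distances above $\varepsilon$. Let $B_1$ consist of $2M$ of them, arranged in pairs. Apply Lemma~\ref{lem:pairs} with $a=c_3\varepsilon^\gamma$ and $b=c_3\varepsilon^\beta$. For a small constant $c_3$, Assumption~\ref{as:smooth}(M) holds and $C(ab)^2mn/M^2\le1/(100M)$. Lemma~\ref{lem:poisson} gives the bound $c\varepsilon^\sigma$.

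Under (H), put $\varepsilon:=(mn)^{-1/(2\sigma+d)}$, so that $mn\varepsilon^{2\sigma}=\varepsilon^{-d}$. Repeat the last argument with $2M$ points of a grid with spacing of order $\varepsilon$ in $B_1=[0,1/2]^d$. Disjoint smooth bumps extend the values of $f$ and $\log(1+u)$ with the required H\"older norms. This gives the bound $c(mn)^{-\sigma/(2\sigma+d)}$.

The last term of $\underline r$ is dominated by the first two if $N\ge N_*$ or if $N$ is bounded. In the remaining case, it follows from Lemma~\ref{lem:dual} and the first bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), take $\rho(x,x')=\I{x\ne x'}$, $\beta=1$ and $\gamma=0$. Assumption~\ref{as:smooth} is then vacuous, and $\cN(\varepsilon)=|\cX|$ for $\varepsilon<1$.

For (b), the lower bound is at least $c(mn)^{-\sigma/(2\sigma+d)}$ in both models. This is $\mathcal O(m^{-1/2})$ if and only if $n\gtrsim m^{d/(2\sigma)}$. In that case $N\ge n\gtrsim N_*$, so also $r=\mathcal O(m^{-1/2})$.

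For (c), take $\beta=0$ and $\gamma=1$, and let $\rho$ be the Lipschitz constant times the distance between the values of the statistic. Then $\cN(\varepsilon)=\mathcal O(1/\varepsilon)$, so $r_{\mathrm M}=\mathcal O(m^{-1/2}+(mn)^{-1/3})$. This is $\mathcal O(m^{-1/2})$ because $n\ge m$.
\end{proof}

\end{document}
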